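# Sharp Oracle Exponents for Min-Max Estimation of Riesz Representers over Non-Donsker Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased machine learning needs an estimate of a Riesz representer. Suppose the representer lies in a bounded function space, and that this space and its image under the functional have empirical $L_2$ entropy $O(t^{-p})$ with $p>2$. Critical radius theory then gives the rate $n^{-1/(2p)}$, with or without an adversary, while the minimax rate is $n^{-1/(p+2)}$. We determine how much of this gap adversarial training can close. We consider estimators that access a finitely encoded space only by solving optimization problems over it, with arbitrary objectives and up to $\exp(n^{1/3})$ bits of decision variables. In the worst case over spaces and functionals, and up to logarithms, the best rate is $n^{-1/(2p)}$ for minimization and $n^{-(3p-2)/(4p^2)}$ for min-max optimization. A new estimator attains the latter rate. With $k$ nested adversaries its exponent approaches $1/(p+2)$ geometrically, so two adversaries are strictly better than one. We do not prove optimality for $k\ge2$. For minimization and for min-max optimization, we also find, up to logarithms, the regression accuracy that root-$n$ inference on a counterfactual mean requires.

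## 1 Introduction and related work

Treatment effects and policy effects can often be written as $\theta_0=\mathbb E\{m(Z;g_0)\}$, where $g_0(X)=\mathbb E(Y\mid X)$ and $m$ is linear in its second argument. The Riesz representer is the function $a_0$ that satisfies $\mathbb E\{m(Z;g)\}=\mathbb E\{a_0(X)g(X)\}$ for every square integrable $g$. For the counterfactual mean, $X=(D,W)$, $m(Z;g)=g(1,W)$, and $a_0(X)=D/\mathbb P(D=1\mid W)$. The better we estimate $a_0$, the more error in $g_0$ we can tolerate.

Chernozhukov, Newey, Singh and Syrgkanis (2021), hereafter CNSS, estimate $a_0$ by a min-max problem over a general space $\mathcal A$. Their goal is to cover non-Donsker spaces, and their rate is the critical radius. When the entropy at scale $t$ is of order $t^{-p}$ with $p>2$, their entropy integral gives $n^{-1/(2p)}$.

Two facts put this rate in perspective. Plain minimization of a Riesz loss also attains the critical radius (Chernozhukov, Newey, Quintas-Martínez and Syrgkanis, 2021), so the adversary seems dispensable. In regression, the minimax rate under this entropy is the faster $n^{-1/(p+2)}$, but the general constructions that attain it start from a net with exponentially many elements.

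We ask what rates can be reached by optimizing over the space, and whether an adversary changes the answer.

**Contributions.** We allow any objective, convex or not. We restrict only the number of nested adversaries and the number of bits that the players choose. For bounded spaces that contain $a_0$ and satisfy the entropy condition of Section 2, the worst case rate is $n^{-\alpha}$ up to logarithms, with $\alpha$ as follows.

| Access to the space | Exponent $\alpha$ | What is proved |
|---|---|---|
| Minimization | $\frac1{2p}$ | attainable and unimprovable |
| Min-max | $\frac{3p-2}{4p^2}$ | attainable and unimprovable |
| $k\ge2$ adversaries | $\frac1{p+2}-O\{(\frac{p-2}{p+2})^{k}\}$ | attainable |

The second row is the main result. An adversary improves on the critical radius by a polynomial factor. Yet no min-max estimator of size at most $\exp(n^{1/3})$ attains the minimax rate over all such spaces, whatever its payoff. For $p=10$, accuracy $\epsilon$ requires about $\epsilon^{-20}$ observations with minimization and about $\epsilon^{-14.3}$ with min-max optimization. The statistical requirement is $\epsilon^{-12}$.

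The same exponents govern inference. Given a regression estimate with error $n^{-\beta}$, root-$n$ inference is possible with $k$ adversaries if $\alpha+\beta>1/2$. For $k\in\{0,1\}$ it is impossible in the worst case if $\alpha+\beta<1/2$. This holds even for procedures that never estimate $a_0$.

**Key connections.** Birgé and Massart (1993) show that empirical risk minimization can be suboptimal over non-Donsker spaces; see also Kur and Rakhlin (2021). Those results concern a particular estimator. Yang and Barron (1999) and Rakhlin, Sridharan and Tsybakov (2017) obtain minimax rates using nets. Bartl and Mendelson (2025) remove Rademacher complexities from sample complexity bounds by a chaining construction. Neykov (2025) gives efficient near-minimax estimators for certain convex bodies, together with a conditional hardness example. Our lower bounds are unconditional within an oracle model, and they cover min-max problems that are neither convex nor concave.

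Balakrishnan, Kennedy and Wasserman (2023), Gu, Yin, Cai and Fan (2026), Gu (2026), and Hu and Simchi-Levi (2026) study functionals when only pilot errors, approximation errors or critical radii are specified. Their obstructions are statistical. Ours concern access to the space: one more adversary gives a faster rate on the same instances.

Several of our ideas have precedents. Hazan and Koren (2016) study the limits of optimization oracles in online learning. Hiding a random vertex in a convex body is a classical device (Brieden et al., 2001). Lemma 4 adapts the sampling argument of Clarkson and Shor (1989), and it plays the role of a switching lemma (Håstad, 1986). Our estimator fits artificial data, as in indirect inference (Gouriéroux, Monfort and Renault, 1993), and draws those data from a Shannon random codebook. The last step of the inference lower bound is a mixture calculation of the kind in Robins et al. (2009).

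Section 2 sets up the model and the estimator. Sections 3 and 4 give rates and inference. Section 5 gives the lower bounds. All proofs are in Appendix A.

## 2 Estimation with $k$ adversaries over general function spaces

**Functionals and spaces.** We observe $2n$ independent copies of $Z$, split into two halves. Let $\|\cdot\|_2$ be the population norm. Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product on the first half. We also apply them to vectors in $\mathbb R^n$. Let $\mathbb E_n'$ be the average over the second half.

**Assumption 1 (Non-Donsker entropy).** There are constants $p>2$ and $b\ge1$ such that:

1. $\mathbb E\{m(Z;g)^2\}\le b\|g\|_2^2$ for all $g$.
2. $|a_0|$, $|a|$ and $|m(Z;a)|$ are at most $b$ for all $a\in\mathcal A$.
3. With probability at least $1-1/n$ over a sample of size $n$, both $\mathcal A$ and $\{m(\cdot\,;a):a\in\mathcal A\}$ have empirical $L_2$ covering numbers at most $\exp\{(b/t)^p\}$ at every radius $t>0$.

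The space may change with $n$. Throughout, $C$ denotes a constant that depends only on $(p,b)$, and $n$ is sufficiently large.

Regression with a bounded outcome is the special case $m(Z;g)=Yg(X)$. Hence no estimator can improve on $n^{-1/(p+2)}$ under Assumption 1 alone (Rakhlin et al., 2017, Theorem 7).

**Access to the space.** Functions are encoded by strings of $B$ bits, as networks are encoded by their weights. The encoding is known. The space $\mathcal A$ is a subset of the encoded functions, and it is available only as the domain of optimization problems. Our rates do not depend on $B$.

**Definition 1 (Programs and procedures).** A *program with $k$ adversaries* is
$$
\min_{x_0}\ \Phi(x_0)\quad\text{subject to}\quad \forall x_1\ \exists x_2\ \forall x_3\cdots:\ \Psi(x_0,\dots,x_k).
$$
Each move $x_j$ consists of a fixed number of elements of $\mathcal A$ and a fixed number of auxiliary bits. The real function $\Phi$ and the predicate $\Psi$ are arbitrary functions of the bit strings. The answer is the lexicographically first minimizer, or "infeasible." The *size* of the program is one plus the total length of the moves in bits.

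A *$(k,T)$-procedure* solves a sequence of programs with at most $k$ adversaries each and total size at most $T$. Each program, and the final output, may depend in any way on the data, a random seed and the earlier answers. They may not depend on $\mathcal A$ in any other way.

The case $k=0$ contains penalized and constrained risk minimization, cross validation, boosting, and joint training of ensembles. By adding Gumbel noise to $\Phi$, it also contains exact sampling from Gibbs posteriors on $\mathcal A$.

The case $k=1$ contains every problem of the form $\min_x\max_f L(x,f)$: include a threshold in $x_0$ and require $L$ to stay below it. Examples are the CNSS estimator, minimum distance estimators (Yatracos, 1985) and $\rho$-estimators (Baraud, Birgé and Sart, 2017), when run directly over $\mathcal A$ in finite precision.

Some bound on $T$ is needed, since otherwise a player could write down an entire net.

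**Estimator definition.** Put $\gamma=(p-2)/(p+2)$ and
$$
\alpha_k=\frac1{p+2}-\frac{2\gamma^{k+1}}{p(p+2)(1-\gamma^{k+1})}.
$$
This sequence is strictly increasing, with $\alpha_0=1/(2p)$ and $\alpha_1=(3p-2)/(4p^2)$. For a given $k$, set
$$
J=\lceil\log_2\log_2n\rceil,\qquad \Lambda_j=n^{\,p\alpha_k+\gamma^j(1-p\alpha_k)},\qquad \sigma_j=b\sqrt n\,\Lambda_j^{-1/2-1/p}.
$$
For $\mathcal S\subset\mathcal A$ and $y\in\mathbb R^n$, let $\mathrm{fit}(y;\mathcal S)$ be the lexicographically first minimizer of $\|y-a\|_n$ over $a\in\mathcal S$.

For $j\le k$ and $i\le J$, draw independent *codebooks* $\mathcal C_{ji}$. Each is a homogeneous Poisson process on $\{y:\|y\|_n\le b+\sigma_j\}$, with $n$ expected points per ball of radius $\sigma_j$.

**Estimator 1 (Adversarial thinning).** Let $\mathcal A_0=\mathcal A$. For $j=1,\dots,k$, start from $\mathcal S_0=\mathcal A_{j-1}$, define
$$
\mathcal S_i=\big\{\mathrm{fit}(y;\mathcal A_{j-1}):\ y\in\mathcal C_{ji},\ \|y-a\|_n\le\sigma_j\text{ for some }a\in\mathcal S_{i-1}\big\},\qquad i=1,\dots,J,
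$$
and set $\mathcal A_j=\mathcal S_J$. Return
$$
\hat a=\arg\min_{a\in\mathcal A_k}\mathbb E_n'(\psi_a),\qquad \psi_a(Z)=a(X)^2-2m(Z;a).
$$
Return $0$ if $\mathcal A_k$ is empty or if some codebook has more than $n^{2n}$ points.

The sets $\mathcal A_j$ are never listed. When $k=1$, the minimizer submits a candidate together with a chain of $J$ artificial regressions that ends at it. The adversary tries to find a better fit to one of those regressions. Fitting artificial noise uses up the fine scale freedom of the space, so the minimizer cannot use that freedom to overfit the real data.

## 3 Mean square rates beyond the critical radius

**Theorem 1 (Mean square rate).** Suppose Assumption 1 holds and $0\le k\le\log n$. Then Estimator 1 is a single program with $k$ adversaries and size at most $C(J+2)^k(B+n\log n)$, and
$$
\mathbb E\|\hat a-a_0\|_2^2\le2\min_{a\in\mathcal A}\|a-a_0\|_2^2+C(1+kJ)^2\,n^{-2\alpha_k}.
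$$

The space need not be convex or star shaped, and it may be mis-specified.

Since $1/(p+2)-\alpha_k\le C\gamma^k$, a slowly growing number of adversaries closes the gap.

**Corollary 1 (Near-minimax rate).** Suppose Assumption 1 holds and $a_0\in\mathcal A$. With $k=\lceil\log\log n/\log(1/\gamma)\rceil$, Estimator 1 has size $(B+n)n^{o(1)}$ and root mean square error at most $C(\log\log n)^2n^{-1/(p+2)}$.

**Special case: supremum norm entropy.** Under a stronger entropy condition, one adversary suffices. The construction below is a version of the classical skeleton estimator in which an adversary certifies membership in the net.

Let $q=\lceil n^{p/(p+2)}\rceil$ and $t_0=bq^{-1/p}$. Call two functions equivalent if they have the same values of $\lfloor a(X_i)/t_0\rfloor$ for $i\le q$. Minimize $\mathbb E_n'(\psi_a)$ subject to the constraint that no equivalent element of $\mathcal A$ precedes $a$ lexicographically.

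**Proposition 1 (Supremum norm entropy).** Suppose Assumption 1 holds, and that $\mathcal A$ has supremum norm covering numbers at most $\exp\{(b/t)^p\}$ for all $t>0$. Then this program with one adversary satisfies
$$
\mathbb E\|\hat a-a_0\|_2^2\le C\min_{a\in\mathcal A}\|a-a_0\|_2^2+Cn^{-2/(p+2)}.
$$

Hölder balls satisfy the stronger condition. Many shape-constrained spaces, such as the coordinatewise monotone functions, do not. Section 5 shows that the condition cannot be dropped.

## 4 Semiparametric inference

Let $\hat g$ be a regression estimate built from independent data, which we treat as fixed. Divide the $2n$ observations into two folds. For observation $i$, let $\hat a_{-i}$ be Estimator 1 computed on the other fold. The debiased estimator (Chernozhukov et al., 2018) is
$$
\hat\theta=\frac1{2n}\sum_{i=1}^{2n}\big[m(Z_i;\hat g)+\hat a_{-i}(X_i)\{Y_i-\hat g(X_i)\}\big].
$$

**Corollary 2 (Normality).** Fix $k$. Suppose Assumption 1 holds at sample size $\lfloor n/2\rfloor$, $a_0\in\mathcal A$, and $|Y|,|\hat g|\le b$. If
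$$
\|\hat g-g_0\|_2=o\big(n^{\alpha_k-1/2}/\log\log n\big),
$$
then
$$
\hat\theta-\theta_0=\frac1{2n}\sum_{i=1}^{2n}\varphi(Z_i)+o_p(n^{-1/2}),\qquad \varphi(Z)=m(Z;g_0)+a_0(X)\{Y-g_0(X)\}-\theta_0.
$$
In particular, $\hat\theta$ is asymptotically normal whenever the average of $\varphi$ is.

## 5 Limits of minimization and of min-max estimation

The next theorem shows that, for $k\in\{0,1\}$, neither Theorem 1 nor Corollary 2 can be improved by more than logarithmic factors.

Consider the counterfactual mean, with $|Y|\le1$ and propensity score in $[1/4,1/2]$. Call a space and a distribution *admissible* if $a_0\in\mathcal A$ and Assumption 1 holds with $b=4$ at every sample size between $n/3$ and $2n$.

**Theorem 2 (Oracle lower bounds).** Fix $p>2$ and $k\in\{0,1\}$. For each $n$ there are a known distribution of $W$ and an encoding with $B=O(n\log^2n)$ for which the following hold. The $o(1)$ terms are uniform over all $(k,T)$-procedures with $T\le\exp(n^{1/3})$.

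1. *Estimation.* For every such procedure $\hat a$ there is an admissible pair with
$$
\mathbb P\Big(\|\hat a-a_0\|_2\ge\frac{n^{-\alpha_k}}{10\log^2n}\Big)\ge1-o(1).
$$
2. *Inference.* For every such procedure $\hat\theta$ there is an admissible pair for which the pilot $\hat g=0$ satisfies $\|\hat g-g_0\|_2\le n^{\alpha_k-1/2}\log^3n$, and yet
$$
\mathbb P\Big(\sqrt n\,|\hat\theta-\theta_0|\ge\tfrac12(\log n)^{1/4}\Big)\ge\tfrac12-o(1).
$$

On these instances, Estimator 1 with fixed $k$ has size $n$ times a power of $\log n$. Theorems 1 and 2 therefore give two strict separations. One min-max problem of nearly linear size beats any sequence of minimizations of total size $\exp(n^{1/3})$. One program of nearly linear size with two adversaries beats any sequence of min-max problems of that total size.

**Why one adversary is not enough.** The hard space is a discretized convex hull. The truth is an isolated vertex, and other vertices come in large clusters. Some cluster member fits the noise as well as the truth fits the signal, which defeats minimization.

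An adversary could help by certifying that a candidate is isolated. To prevent this, we add small random balls to the hull. The segments that join the truth to these balls imitate a cluster around it, under every test with a short description. The entropy bound limits how large a cluster they can imitate, and that limit produces the exponent $\alpha_1$.

## 6 Discussion

Under the entropy condition studied here, the critical radius is the worst case limit of minimization. Min-max estimation has a different limit, which lies strictly between the critical radius and the minimax rate. The gain comes from using the adversary to restrict the minimizer's choices.

These results measure access to the space, not running time. Estimator 1 uses exponentially large random codebooks, and we do not claim that it can be computed efficiently. The hard spaces are randomly constructed and vary with $n$, so Theorem 2 does not constrain methods that exploit the known structure of a particular space. Whether $\alpha_k$ is optimal for $k\ge2$ remains open.

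## Appendix A. Proof of main results

### A.1 Mean square rates

For a finite $S\subset\mathbb R^n$, let $\mathcal W(S)=\mathbb E\max_{a\in S}\langle\xi,a\rangle_n$, where $\xi$ is uniform on $\{\|\xi\|_n=1\}$. The variable $\langle\xi,a\rangle_n$ is centered and sub-Gaussian with variance proxy $\|a\|_n^2/n$. So if $S$ lies in a ball of radius $\eta$,
$$
\mathcal W(S)\le\eta\min\big\{1,\sqrt{2\log|S|/n}\big\}.\tag{1}
$$
The same holds when $\xi$ is a Rademacher vector.

**Lemma 1 (Width of a small subset).** Let $S$ lie in a ball of radius $b$ and have covering numbers at most $\exp\{(b/t)^p\}$. If $\Lambda\ge1$ and $\min(\log|S|,n)\le32\Lambda$, then $\mathcal W(S)\le C\Lambda^{1/2-1/p}n^{-1/2}$. The same holds for Rademacher $\xi$.

*Proof.* Chain down to scale $\eta=b\Lambda^{-1/p}$. Since $p>2$, the entropy integral is at most $Cn^{-1/2}\eta^{1-p/2}$. By (1), the residuals contribute at most $8\eta\sqrt{\Lambda/n}$. ∎

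**Lemma 2 (Norm comparison).** Under Assumption 1, for any fixed $a_*\in\mathcal A$,
$$
\mathbb E\max_{a\in\mathcal A}\big(\|a-a_*\|_2^2-2\|a-a_*\|_n^2\big)\le Cn^{-2/(p+2)}.
$$

*Proof.* Write $f=a-a_*$, and let $\mathbb E_n$ be the average over the first half. We have $\mathbb E_n'-2\mathbb E_n=\frac32(\mathbb E_n'-\mathbb E_n)-\frac12(\mathbb E_n'+\mathbb E_n)$. Symmetrization therefore bounds the left side by $\mathbb E\max_f\mathbb E_n\{(3\varepsilon-1)f^2\}$, with Rademacher signs $\varepsilon$.

On the entropy event, approximate $f$ by an element $\tilde f$ of a $t$-net with $|\tilde f|\le2b$. Since $|f^2-\tilde f^2|\le\tilde f^2/8+9(f-\tilde f)^2$,
$$
(3\varepsilon-1)f^2\le(3\varepsilon-\tfrac12)\tilde f^2+36(f-\tilde f)^2.
$$
Hoeffding's lemma gives $\mathbb E_\varepsilon\exp\{(3\varepsilon-\frac12)\tilde f^2/(36b^2)\}\le1$. Hence the expected maximum is at most $36b^2(b/t)^p/n+36t^2$. Take $t=bn^{-1/(p+2)}$. Failure of the entropy event contributes at most $C/n$. ∎

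**Proof of Theorem 1.** The definitions give $n=\Lambda_0\ge\dots\ge\Lambda_{k+1}=n^{p/(p+2)}\ge\sqrt n$, and
$$
\Lambda_{j-1}^{1/2-1/p}\Lambda_j^{-1/2-1/p}=n^{-2\alpha_k},\qquad j=1,\dots,k+1.\tag{2}
$$
The loss is bounded, so we may discard events of probability $O(1/n)$. A codebook has expected size at most $n(1+n^{1/p})^n$. By Markov's inequality, we may therefore ignore the cap $n^{2n}$ when bounding the risk. In Steps 2 and 3 we condition on a first half that satisfies the entropy bound.

*1. The estimator is one program.* A function belongs to $\mathcal A_j$ exactly when it is the last element of a chain of $J+1$ functions and $J$ codewords with three properties:

- each function in the chain lies in $\mathcal A_{j-1}$;
- each codeword is within $\sigma_j$ of the preceding function;
- every $f\in\mathcal A$ either lies outside $\mathcal A_{j-1}$ or improves on none of the $J$ fits, ties being broken lexicographically.

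By induction, this statement has $j+1$ alternating blocks of quantifiers, the first of them existential. It uses the membership statement for $\mathcal A_{j-1}$ a total of $J+2$ times, so it has at most $2(J+2)^j$ variables. Each variable takes $B$ or $O(n\log n)$ bits. For $j=k$, merge the first block with the minimizer's move.

*2. The thinned spaces are small.* Fix $j$, and write $\Lambda=\Lambda_j$, $\sigma=\sigma_j$ and $\eta=b\Lambda^{-1/p}$. Then $\sigma=\eta\sqrt{n/\Lambda}$. We may suppose that the sets $\mathcal S_i$ are nonempty. Put $x_i=\min(\log|\mathcal S_i|,n)/\Lambda$.

Partition $\mathcal S_{i-1}$ into at most $e^\Lambda$ cells, each inside a ball of radius $\eta$. By (1), each cell $S$ has $\mathcal W(S)\le\eta\sqrt{2\Lambda x_{i-1}/n}$.

Let $\mathbb B$ be the unit ball of $\|\cdot\|_n$. Urysohn's inequality states that, for compact $K$, the ratio $\{\mathrm{vol}(K)/\mathrm{vol}(\mathbb B)\}^{1/n}$ is at most the average of the support function of $K$ over the unit sphere. Hence
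$$
\frac{\mathrm{vol}(S+\sigma\mathbb B)}{\mathrm{vol}(\sigma\mathbb B)}\le\Big(1+\frac{\mathcal W(S)}\sigma\Big)^n\le\exp\big(\Lambda\sqrt{2x_{i-1}}\big).
$$
Each eligible codeword produces one function, and $\mathcal C_{ji}$ is independent of $\mathcal S_{i-1}$. So the conditional expectation of $|\mathcal S_i|$ is at most $n\exp\{\Lambda(1+\sqrt{2x_{i-1}})\}$.

By Markov's inequality, $x_i\le2+\sqrt{2x_{i-1}}$ except with probability $ne^{-\Lambda}$. Then $\max(x_i,1)\le4\sqrt{\max(x_{i-1},1)}$, and iteration gives $x_J\le16\,n^{2^{-J}}\le32$. Outside an event of probability $kJne^{-\sqrt n}$, we conclude that
$$
\min(\log|\mathcal A_j|,n)\le32\Lambda_j,\qquad j=0,\dots,k.\tag{3}
$$

*3. The thinned spaces approximate the target.* Let $a_*$ minimize $\|a-a_0\|_2$ over $\mathcal A$. Build a path of $kJ$ steps that starts at $a_*$. At step $(j,i)$, choose $y$ uniformly among the points of $\mathcal C_{ji}$ within $\sigma_j$ of the current function $a$, and move to $a'=\mathrm{fit}(y;\mathcal A_{j-1})$.

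Such a codeword exists except with probability $e^{-n}$. Given that it exists, $y-a$ is uniform on $\sigma_j\mathbb B$, conditionally on the past. Since $a\in\mathcal A_{j-1}$, optimality of $a'$ gives $\|a'-a\|_n^2\le2\langle y-a,a'-a\rangle_n$. When (3) holds for $j-1$, Lemma 1 and (2) yield
$$
\mathbb E\big(\|a'-a\|_n^2\mid\text{past}\big)\le2\sigma_j\mathcal W(\mathcal A_{j-1})\le Cn^{-2\alpha_k}.
$$
The path ends at some $\tilde a\in\mathcal A_k$. Minkowski's inequality bounds $\mathbb E\|\tilde a-a_*\|_n^2$. Lemma 2 then gives
$$
\mathbb E\|\tilde a-a_*\|_2^2\le C(1+kJ)^2n^{-2\alpha_k}.
$$

*4. The final minimization.* By Riesz representation, $\mathbb E(\psi_a)=\|a-a_0\|_2^2-\|a_0\|_2^2$. Therefore
$$
\|\hat a-a_0\|_2^2\le\|\tilde a-a_0\|_2^2+(\mathbb E-\mathbb E_n')(\psi_{\hat a}-\psi_{\tilde a}).
$$
The pair $(\mathcal A_k,\tilde a)$ is independent of the second half, so the term in $\psi_{\tilde a}$ has mean zero. On the second half, the losses $\psi_a$ are bounded and have entropy at most $Ct^{-p}$ with probability $1-1/n$.

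Symmetrization, Lemma 1 and (3) bound the mean of the remaining term by $C\Lambda_k^{1/2-1/p}n^{-1/2}$. This equals $Cn^{-2\alpha_k}$ by (2) with $j=k+1$. Step 3 and the triangle inequality finish the proof. ∎

**Proof of Proposition 1.** A supremum norm ball of radius $t_0$ meets at most $3^q$ equivalence classes. So at most $(3e)^q$ functions are feasible. Let $\tilde a$ be the feasible function equivalent to $a_*$.

Fix $t\in[t_0,b]$ and a supremum norm $t$-net. If the net element $c$ is within $t$ of $\tilde a$, then the set $\{|c-a_*|>2t\}$ contains $\{|\tilde a-a_*|>3t\}$ and contains none of $X_1,\dots,X_q$. A fixed set of probability $x$ misses those points with probability at most $e^{-qx}$. A union bound over the net gives
$$
\mathbb E\,\mathbb P_X(|\tilde a-a_*|>3t)\le2(b/t)^p/q.
$$
Integrating against $18t\,dt$ and using $p>2$, we obtain $\mathbb E\|\tilde a-a_*\|_2^2\le Ct_0^2$.

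Each difference $\psi_a-\psi_{\tilde a}$ is bounded and has variance at most $C\|a-\tilde a\|_2^2$. By Bernstein's inequality, the maximum over feasible $a$ of
$$
(\mathbb E-\mathbb E_n')(\psi_a-\psi_{\tilde a})-\tfrac14\|a-\tilde a\|_2^2
$$
has mean at most $Cq/n$. Insert this bound in the display of Step 4 and rearrange. ∎

### A.2 Semiparametric inference

**Proof of Corollary 2.** Condition on the other fold. The difference between a summand of $\hat\theta$ and $\varphi(Z_i)+\theta_0$ has mean $-\mathbb E_X\{(\hat a_{-i}-a_0)(\hat g-g_0)\}$. This is $o_p(n^{-1/2})$ by Theorem 1 and the Cauchy–Schwarz inequality. Its second moment is at most $C(\|\hat a_{-i}-a_0\|_2^2+\|\hat g-g_0\|_2^2)=o_p(1)$. Apply Chebyshev's inequality within each fold. ∎

### A.3 Oracle lower bounds

**Parameters.** Write $\ell=\log n$. Let $L=n$ if $k=0$, and $L=n^{1-1/p}$ if $k=1$. In both cases $n^{1-4\alpha_k}=L^{1-2/p}$. Set
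$$
N=\lceil n\ell\rceil,\quad M=\lceil e^{\sqrt n}\rceil,\quad Q=\lceil e^L\rceil,\quad h=T(N+1),
$$
$$
r=n^{-\alpha_k}\ell^{-2},\quad\eta=L^{-1/p}\ell^{-2},\quad\tau=\eta^2/r^2.
$$
Then $\tau=n^{-1/p}$ for $k=0$ and $\tau=n^{-(p-2)/(2p^2)}$ for $k=1$, so $\tau\to0$. Moreover,
$$
nr^2=\tau L\ell^{-4}\to\infty.\tag{4}
$$
For $k=1$, also set $u=n^{-1/p}\ell^{-2}$ and $r_0=2r/\sqrt\tau=2n^{-1/(2p)}\ell^{-2}$. Then
$$
Nu^2/r_0^2\ge L\ell/4.\tag{5}
$$

**Encoding.** Let $W$ be uniform on $\{1,\dots,N\}$. For $v\in\mathbb R^N$, write $\|v\|^2=N^{-1}\sum_wv_w^2$. Obtain $[v]$ by clipping each coordinate to $[-1,1]$ and rounding it toward zero to a multiple of $1/n$.

The encoded functions are $a_v(d,w)=d(3+[v]_w)$. They take $O(N\log n)$ bits. A set $K\subset\mathbb R^N$ defines the space $\mathcal A(K)=\{a_v:v\in K\}$.

**Spaces.** Let $\mu=\mathcal N(0,r^2I_N)$. Draw independent *clusters* $S_j=\{c_j+e_{ji}:i\le Q\}$ for $j=0,\dots,M$, where
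$$
c_j\sim\mathcal N\{0,(1-\tau)r^2I_N\},\qquad e_{ji}\sim\mathcal N(0,\eta^2I_N)
$$
are independent. Each cluster member has law $\mu$.

For $k=1$, a *mask* is a closed $\|\cdot\|$-ball of radius $u$ whose center has law $\nu=\mathcal N(0,r_0^2I_N)$. Let $\mathcal M$ be the union of $M$ independent masks. For $k=0$, let $\mathcal M$ be empty.

Call $\mathcal G=(\mathcal M,S_1,\dots,S_M)$ the *background*, and define
$$
K^-=\mathrm{conv}\big(\{0\}\cup\mathcal M\cup S_1\cup\dots\cup S_M\big),
$$
$$
K_v=\mathrm{conv}(K^-\cup\{v\}),\qquad K^+=\mathrm{conv}(K^-\cup S_0).
$$
The procedure is given $\mathcal A(K_v)$, where $v\sim\mu$ is independent of the background. The set $K^+$ is used only in the analysis.

**Distributions.** Let $\kappa=\ell^{1/4}/(r^2\sqrt n)$, which tends to zero because $\alpha_k<1/4$. Draw an independent uniform sign $s$. Given $W=w$, let $D=1$ with probability $\pi_w=1/(3+[v]_w)$. If $D=0$, set $Y=0$. If $D=1$, let $Y\in\{-1,1\}$ have mean $s\kappa[v]_w(3+[v]_w)$. Thus $a_0=a_v$, and
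$$
\mathbb P(D=1,Y=\pm1\mid W=w)=\tfrac12\big(\pi_w\pm s\kappa[v]_w\big).\tag{6}
$$
All three outcomes have conditional probability at least $1/10$.

**Lemma 3 (Admissibility).** With probability $1-o(1)$, the instance is admissible and $\|g_0\|_2\le n^{\alpha_k-1/2}\ell^3$.

*Proof.* Parts 1 and 2 of Assumption 1 are immediate. A standard Gaussian vector has $\|\cdot\|$-norm above $2$ with probability at most $e^{-N/2}$, and we have drawn fewer than $e^{3n}$ vectors. So with probability $1-o(1)$:

- $v$ and all $c_j$ have norm at most $2r$;
- all $e_{ji}$ have norm at most $2\eta$;
- all mask centers have norm at most $2r_0$.

On this event, $\|g_0\|_2\le8\kappa r\le n^{\alpha_k-1/2}\ell^3$.

The set $K_v$ lies in the Minkowski sum of a ball of radius $u$ and the convex hulls of these three families, each taken together with $0$. The ball has entropy at most $2N(u/t)^p$. By Maurey's sampling argument, the hull of $q$ points of norm at most $R$ has entropy at most $\lceil R^2/t^2\rceil\log q$ for $t<R$, and zero for $t\ge R$. Both values are at most $2(R/t)^p\log q$.

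Hence $K_v$ has entropy at most
$$
Ct^{-p}\big\{Nu^p+(r_0^p+r^p)\sqrt n+\eta^pL\big\}\le C\ell^{1-2p}t^{-p}.
$$
The terms in $u$ and $r_0$ are absent when $k=0$.

With probability at least $1-1/(2n)$, no value of $W$ occurs more than $\ell$ times among $2n$ draws. For any sample size in $[n/3,2n]$, the empirical distance between $a_x$ and $a_{x'}$ is then at most $2\ell\|x-x'\|+2/n$. The same bound holds for their images under $m$.

So for $t\ge4/n$, the empirical entropies are at most $C\ell^{1-p}t^{-p}\le t^{-p}$. For $t<4/n$, they are at most $N\log(2n+1)\le t^{-p}$. ∎

The next lemma says that, if the masks do not give the adversary a winning move, exponentially many further random points are unlikely to give it one.

Take $k=1$. Fix a finite set $G\subset\mathbb R^N$ and a family $\mathcal F$ of tuples, each with at most $T$ encoded functions. Say that $V\subset\mathbb R^N$ *refutes* if $\mathcal A\{\mathrm{conv}(G\cup V)\}$ contains every entry of some tuple in $\mathcal F$. Supersets of refuting sets refute. By Carathéodory's theorem, each refuting set has a refuting subset with at most $h$ points.

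Let $V$ consist of $Q$ independent draws from $\nu$. Call $\mathcal M$ *bad* if it does not refute and yet $\mathbb P(\mathcal M\cup V\text{ refutes}\mid\mathcal M)>Q^{-2}$.

**Lemma 4 (Masking).** For any fixed $G$ and $\mathcal F$, $\mathbb P(\mathcal M\text{ is bad})\le2^{-T-1}Q^{-2}$.

*Proof.*

*1. Separating the new points.* Fix a bad $\mathcal M$. Call sets $V_1,\dots,V_{h^2}$ *successful* if $\mathcal M$, together with one point from each, refutes.

Color the points of $V$ independently and uniformly with $h^2$ colors. Any $h$ given points receive distinct colors with probability at least $1/2$. Each color class can be extended to an independent sample of size $Q$. So $h^2$ independent $\nu$-samples of size $Q$ are successful with probability at least $Q^{-2}/2$.

Samples of size $Q^4$ contain $Q^3$ independent trials of this experiment. They are therefore successful with probability at least $3/4$.

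*2. Replacing samples by masks.* Replace the $h^2$ samples by fresh masks, one at a time. Given the other sets, success means that the current set meets a certain set $E$.

If $\nu(E)\le Q^{-5}$, the sample meets $E$ with probability at most $1/Q$. Otherwise, use the Gaussian concentration inequality
$$
\nu(E)\,\nu\{x:\mathrm{dist}(x,E)\ge tr_0\}\le e^{-t^2/4}
$$
for Euclidean distance (Maurey, 1991). By (5), the mask misses $E$ with probability at most $Q^5e^{-L\ell/16}\le1/Q$.

In either case, a replacement lowers the probability of success by at most $1/Q$. So a bad $\mathcal M$, together with $h^2$ fresh masks, refutes with probability at least $3/4-h^2/Q\ge1/2$.

*3. Counting.* Put $R=T+1+\lceil2\log_2Q\rceil$. Draw $\mathcal M$ and $R$ further groups of $h^2$ fresh masks. Let $\mathcal E$ be the event that $\mathcal M$ does not refute, while $\mathcal M$ together with any one group does. By Step 2,
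$$
\mathbb P(\mathcal E)\ge2^{-R}\,\mathbb P(\mathcal M\text{ is bad}).
$$

To bound $\mathbb P(\mathcal E)$ from above, first draw all $M+Rh^2$ masks, and then assign their roles at random. Condition on the masks. Call a refuting collection of at most $h$ masks a *witness*, and order the witnesses.

On $\mathcal E$, construct $R$ distinct fresh masks as follows. Take the first witness that avoids the masks chosen so far. One exists, because some group is still untouched. This witness contains a fresh mask, because $\mathcal M$ does not refute. Choose that mask and continue.

Whatever the assignment of roles, this rule can produce only one of at most $h^R$ fixed sequences. A fixed sequence is entirely fresh with probability at most $(Rh^2/M)^R$. Thus $\mathbb P(\mathcal E)\le(Rh^3/M)^R\le4^{-R}$, since $Rh^3\le\exp(5n^{1/3})$. It follows that $\mathbb P(\mathcal M\text{ is bad})\le2^{-R}$. ∎

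Now fix a value $\omega$ of the data and the seed. The procedure becomes deterministic, and we may run it on any space.

**Lemma 5 (A cluster acts like each of its members).** With probability $1-o(1)$ over $(\mathcal G,S_0)$, uniformly in $\omega$, the output on $\mathcal A(K_v)$ equals the output on $\mathcal A(K^+)$ for every $v\in S_0$.

*Proof.*

*1. The answers on $K^+$ do not need $S_0$.* The run on $K^+$ returns at most $T$ functions. By Carathéodory's theorem, they can be generated using at most $h$ of the clusters. The run is a symmetric function of $M+1$ exchangeable clusters. So with probability at least $1-h/(M+1)$, all returned functions lie in $\mathcal A(K^-)$.

*2. The answers on $K_v$ remain feasible on $K^+$.* This is automatic for $k=0$, so let $k=1$. Fix $i\le Q$, and put $v=c_0+e_{0i}$ and $\zeta=c_0-(1-\tau)v$. The vector $\zeta$ is Gaussian, uncorrelated with $v$, and has covariance $\tau(1-\tau)r^2I_N$. Therefore
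$$
V=\Big\{\frac{2\zeta}{\tau\sqrt{1-\tau}}\Big\}\cup\Big\{\frac{2e_{0i'}}\tau:i'\ne i\Big\}
$$
consists of $Q$ independent draws from $\nu$, and is independent of $(v,\mathcal G)$. For $i'\ne i$,
$$
c_0+e_{0i'}=(1-\tau)v+\frac\tau2\cdot\frac{2\zeta}\tau+\frac\tau2\cdot\frac{2e_{0i'}}\tau.
$$
Since $0\in K_v$, it follows that $K^+\subset\mathrm{conv}(K_v\cup V)$.

Condition on $G=\{0,v\}\cup S_1\cup\dots\cup S_M$. There are at most $2^{T+1}$ possible initial sequences of answers. Each sequence that ends in a move $x_0$ determines the current predicate $\Psi$. It therefore determines the family $\mathcal F$ of function tuples that, with some auxiliary bits, make $\Psi(x_0,\cdot)$ false. By Lemma 4, with probability at least $1-Q^{-2}$, the set $\mathcal M$ is bad for none of these families.

The run on $K_v$ is determined by $(G,\mathcal M)$. Its answers are feasible, so $\mathcal M$ refutes none of them. On the event just described, $\mathcal M\cup V$ refutes one of them with probability at most $TQ^{-2}$. A union bound over $i$ gives total failure probability at most $(T+1)/Q$.

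*3. The runs coincide.* Work on the events of Steps 1 and 2, and fix $v\in S_0$. Treat "infeasible" as a move that is always allowed and is ranked last. Suppose the two runs agree so far, so that they pose the same program. Let $x_v$ and $x^+$ be the two answers.

By Step 2, $x_v$ is feasible on $K^+$. By Step 1, the functions in $x^+$ belong to $\mathcal A(K_v)$, where the adversary has fewer moves. So $x^+$ is feasible on $K_v$. Each answer is the first feasible move in the same ordering, and hence $x_v=x^+$. Induction completes the proof. ∎

Call a Borel set $E\subset\mathbb R^N$ *large* if $\mu(E)\ge e^{-\tau L/\ell}$, and *small* otherwise.

**Lemma 6 (Large and small sets).**

1. Uniformly over large $E$, $\mathbb P(S_0\cap E\ne\emptyset)=1-o(1)$.
2. Let $E(\omega,\mathcal G)$ be any measurable family of sets. When the data are generated from $(v,s)$, the probability that $E(\omega,\mathcal G)$ is small and contains $v$ is $o(1)$.

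*Proof.* Let $U_\rho$ be the Gaussian noise operator with correlation $\rho$. Reverse hypercontractivity (Borell, 1982) states that $\|U_\rho f\|_{q}\ge\|f\|_{q'}$ for $f\ge0$, whenever $q\le q'<1$ and $\rho^2\le(1-q')/(1-q)$. Here $\|\cdot\|_0$ is the geometric mean.

Take $f=1_E$, $q=0$, $q'=\tau$ and $\rho^2=1-\tau$. For large $E$ this gives
$$
\mathbb E\log\frac1{\mathbb P(c_0+e_{01}\in E\mid c_0)}\le\frac1\tau\log\frac1{\mu(E)}\le\frac L\ell.
$$
So the conditional probability is at least $e^{-L/2}$, with probability at least $1-2/\ell$. In that case, all $Q$ members miss $E$ with probability at most $\exp(-e^{L/2})$. This proves part 1.

For part 2, compare with the law under which the data are generated from the zero vector, independently of $(v,s)$. Under that law, the event has probability at most $e^{-\tau L/\ell}$. By (6), the Kullback–Leibler divergence of the true joint law from that law is at most $Cnr^2$. Data processing bounds the true probability by $(Cnr^2+\log2)/(\tau L/\ell)$. This is $O(\ell^{-3})$ by (4). ∎

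**Proof of Theorem 2.** We bound the error probabilities averaged over the random instance. Lemma 3 then provides an admissible instance with the same bounds, up to $o(1)$.

*1. Estimation.* Associate with an output $\hat a$ the vector $\hat v_w=\hat a(1,w)-3$. Let $E(\omega,\mathcal G)$ be the set of $v$ for which the run on $\mathcal A(K_v)$ gives $\|\hat v-v\|\le r/4$.

Fix $\omega$. If $S_0$ meets $E$ and the event of Lemma 5 holds, then the output on $K^+$ is within $r/4+\max_i\|e_{0i}\|$ of $c_0$. With probability $1-o(1)$, this distance is at most $r/3$.

By the lower tail bound for chi-square variables, the centers $c_0,\dots,c_M$ are pairwise at least $r$ apart with probability $1-o(1)$. At most one of them is then within $r/3$ of the output. By exchangeability, it is $c_0$ with probability at most $1/(M+1)$.

Thus $\mathbb P(S_0\cap E\ne\emptyset)=o(1)$. Since $E$ is independent of $S_0$, part 1 of Lemma 6 shows that $E$ is small with probability $1-o(1)$ over $\mathcal G$, uniformly in $\omega$.

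In the actual experiment, $\mathcal G$ is independent of $\omega$. Part 2 of Lemma 6 therefore gives $\mathbb P(\|\hat v-v\|\le r/4)=o(1)$. Finally, $\|\hat a-a_0\|_2\ge\frac12\|\hat v-[v]\|$, and $\|v-[v]\|\le1/n$ with probability $1-o(1)$. So the error is at least $r/10$ with probability $1-o(1)$.

*2. Inference reveals the sign.* We have
$$
\theta_0=s\kappa\Big(\frac3N\sum_w[v]_w+\|[v]\|^2\Big)=s\kappa r^2\{1+o_p(1)\},
$$
and $\kappa r^2=\ell^{1/4}/\sqrt n$. Let $\hat s$ be the sign of $\hat\theta$, with $\hat s=1$ at zero. It suffices to show that $\mathbb P(\hat s=s)\le\frac12+o(1)$.

*3. The programs do not help to find the sign.* Let $E_\pm(\omega,\mathcal G)$ be the set of $v$ for which the run on $\mathcal A(K_v)$ gives $\hat s=\pm1$. On the event of Lemma 5, $S_0$ cannot meet both sets. By part 1 of Lemma 6, one of them is small with probability $1-o(1)$.

Let $s^*(\omega,\mathcal G)$ be the sign whose set has the larger $\mu$-measure. By part 2 of Lemma 6, $\hat s=s^*$ with probability $1-o(1)$. The sign $s^*$ depends only on the data and on independent randomness. It remains to show that the laws of the data given $s=1$ and $s=-1$ are at total variation distance $o(1)$.

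*4. The data do not reveal the sign.* Condition on $W_1,\dots,W_{2n}$. Observations with different values of $W$ are then independent under either mixture.

Consider a value $w$ that occurs $j$ times, and fix its $j$ outcomes. Let $F(x)$ be the difference between their probabilities under $s=1$ and $s=-1$, when $[v]_w=x$. By (6), $F(0)=0$ and $|F''|\le C^j\kappa$ on $[-1,1]$. Also, $F$ is linear when $j\le1$.

The variable $[v]_w$ has mean zero and variance at most $r^2$. Hence
$$
|\mathbb EF([v]_w)|\le C^j\kappa r^2\,1\{j\ge2\}.
$$
Each of the $3^j$ outcome sequences has probability at least $10^{-j}$. So this value of $W$ contributes at most $C^j\kappa^2r^4\,1\{j\ge2\}$ to the Kullback–Leibler divergence. Summing over $w$ and averaging over the covariates, the divergence is at most
$$
N\kappa^2r^4\sum_{j\ge2}\frac{(2Cn/N)^j}{j!}\le C\,\frac{n^2}N\,\kappa^2r^4\le C\ell^{-1/2}.
$$
Pinsker's inequality completes the proof. ∎
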